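# Independent Leverage Score Sampling Is Optimal for Polynomial Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that independent leverage score sampling needs no logarithmic oversampling for agnostic polynomial regression. Fix the number of variables, let the data distribution be Gaussian or uniform on any convex body, and let $d$ be the dimension of the space of polynomials of a given total degree. With $k\ge Cd$ independent samples, plain weighted least squares has expected squared error $1+d/k+O(d^2/k^2)$ times the optimum, for every target. Thus $d/\epsilon+O(d)$ labels give a $(1+\epsilon)$-approximation, while every algorithm needs $d/\epsilon$. The previous bound for this method was $O(d\log d+d/\epsilon)$, and the known ways of removing the logarithm use dependent samples. Our bound holds even though the sample is not a subspace embedding. It follows from a general theorem on function spaces that are locally low-dimensional and satisfy a local Remez inequality.

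## 1 Introduction

Let $\mu$ be a measure on a set $\mathcal X$, and let $V\subset L^2(\mu)$ be a $d$-dimensional space of real functions. In active regression we may evaluate an unknown target $b\in L^2(\mu)$ at $k$ points of our choice, and must return some $\tilde f\in V$. The problem is agnostic: nothing is assumed about $b$. Writing $\|\cdot\|$ for the $L^2(\mu)$ norm, we want
$$\mathbb E\|\tilde f-b\|^2\le(1+\epsilon)\,\mathrm{OPT},\qquad \mathrm{OPT}=\min_{f\in V}\|f-b\|^2. \tag{1.1}$$
The main example comes from uncertainty quantification. There $V$ consists of polynomials in a few parameters, $\mu$ is typically uniform or Gaussian, and each label costs one solution of a differential equation.

### 1.1 Leverage Score Sampling

**Definition 1.1 (Leverage score).** Let $u(x)\in\mathbb R^d$ list the values at $x$ of an orthonormal basis of $V$. The leverage score of $x$ is
$$\tau(x)=|u(x)|^2=\max_{f\in V\setminus\{0\}}f(x)^2/\|f\|^2 .$$

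We assume $\tau>0$. Independent leverage score sampling, also called Christoffel sampling, draws $x_1,\dots,x_k$ i.i.d. from the probability measure $\nu=\tau\mu/d$ and returns
$$\tilde f=\arg\min_{f\in V}\sum_{i=1}^k\frac{(f(x_i)-b(x_i))^2}{\tau(x_i)}. \tag{1.2}$$
Put $v=u/\sqrt\tau$ and $G=\frac dk\sum_i v(x_i)v(x_i)^T$. The standard analysis first shows that the sample is a *subspace embedding*, meaning that $G$ is close to the identity. This takes $O(d\log d)$ samples and leads to the bound $O(d\log d+d/\epsilon)$ (Hampton and Doostan, 2015; Cohen and Migliorati, 2017). Bounds in expectation are obtained by truncating the estimator or by conditioning on $G$ being well behaved.

### 1.2 Our Contributions

Shimizu, Cheng, Musco and Weare (2024) replaced independent draws by pivotal sampling, which spreads the points evenly. For polynomials on an interval they proved that $O(d/\epsilon)$ pivotal samples suffice. They offered the saved logarithm as an explanation of their method's empirical advantage, and asked about other spatially structured classes. Their comparison, however, is with an *upper* bound for independent sampling. This raises a more basic question:

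> *Independent samples leave gaps. Do those gaps really cost a logarithmic factor when fitting polynomials?*

We prove that they do not. Our first result is general. It applies to spaces that we call $A$-regular (Definition 2.1), where $A\ge1$ is a parameter.

**Theorem 1.1.** *For every $A$ there is a constant $C$ with the following property. If $V$ is $A$-regular and $k\ge Cd$, then for every $b\in L^2(\mu)$ the estimator (1.2) satisfies*
$$\Big|\,\mathbb E\|\tilde f-b\|^2-\Big(1+\frac dk\Big)\mathrm{OPT}\,\Big|\le C\,\frac{d^2}{k^2}\,\mathrm{OPT}. \tag{1.3}$$

The estimator is not regularized, truncated or conditioned. Our second result verifies the hypothesis for polynomials.

**Theorem 1.2.** *Let $\mu$ be the uniform distribution on a convex body in $\mathbb R^q$, or a nondegenerate Gaussian on $\mathbb R^q$. Let $V$ consist of the polynomials of total degree at most $p$, so $d=\binom{p+q}{q}$. Then $V$ is $A$-regular with $A$ depending only on $q$. Hence (1.3) holds for all $k\ge C_qd$, with a constant $C_q$ that depends on neither the degree nor the body.*

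Since $1/\kappa+C/\kappa^2\le1/(\kappa-C)$ for $\kappa>C$, this and Markov's inequality give:

**Corollary 1.3.** *In the setting of Theorem 1.2, any $k\ge d/\epsilon+C_qd$ independent samples give (1.1). With $k\ge100d/\epsilon+C_qd$, we have $\|\tilde f-b\|^2\le(1+\epsilon)\mathrm{OPT}$ with probability $99/100$.*

Two further facts, proved by standard arguments in Appendix C, put this in context. First, no proof through a subspace embedding can give Theorem 1.2.

**Proposition 1.4.** *Let $\mu$ be uniform on a convex body in $\mathbb R^q$. If $p\to\infty$ and $k=o(d\log d)$, then $\lambda_{\min}(G)\to0$ in probability.*

Second, the leading term in Corollary 1.3 is optimal, including its constant.

**Proposition 1.5.** *If $\nu$ has no atoms, then any algorithm, adaptive or not, that satisfies (1.1) for all $b$ using $k$ queries has $k\ge d/\epsilon$.*

So for these problems, no sampling scheme can save more than $O_q(d)$ labels over independent sampling in the worst case.

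### 1.3 Related Work

The embedding analysis of least squares approximation goes back to Cohen, Davenport and Leviatan (2013). Recent surveys state the $d\log d$ bound for independent sampling (Adcock, 2024; Krieg and Ullrich, 2026; Epperly, Kressner and Nakatsukasa, 2026). For general spaces the logarithm is necessary, by a coupon collector example (Dereziński and Warmuth, 2018).

Dependent samples can remove the logarithm for every space (Chen and Price, 2019; Dolbeault and Cohen, 2022; Chkifa and Dolbeault, 2024). For univariate polynomials, one point from each of $O(d)$ intervals is enough (Kane, Karmalkar and Price, 2017; Shimizu et al., 2024). All these methods construct a well-conditioned sample. Mourtada (2022) bounds the expected risk of least squares from $O(d)$ independent samples under small-ball and moment assumptions. Those assumptions do not hold uniformly in the degree here, because a polynomial can concentrate on a set of probability $O(1/d)$.

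Closest in spirit is the work of Krieg, Novak and Sonnleitner (2022). They show that independent points attain the optimal Monte Carlo rates on Sobolev classes, because large gaps are rare. They use a local estimator, moving least squares, and need a smooth target. We analyze the global estimator (1.2) for arbitrary targets. Our proof borrows the combination of local analyticity with a Remez inequality from Kovrijkine (2001). For convex bodies it relies on results of Dai and Prymak (2024) on the metric of Dubiner (1995).

### 1.4 Notation and Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector and for the volume of a set. We put $\kappa=k/d$ and $\rho=\tau\mu$, so $|v|=1$ and $\int vv^Td\rho=I$. For a random vector, $\|X\|_{\mathbb E}=(\mathbb E|X|^2)^{1/2}$. The positive constants $c,C$ may change from line to line.

**VC bounds** (Vapnik and Chervonenkis, 1971). As $g$ ranges over an $m$-dimensional space and $a$ over $\mathbb R$, the sets $\{|g|\ge a\}$ and $\{|g|\le a\}$ form classes of VC dimension $O(m+1)$. A class of VC dimension at most $D$ cuts at most $(eN/D)^D$ subsets from $N\ge D$ points. For $N\ge CD$ i.i.d. points, all its empirical frequencies are within $1/4$ of their means, except with probability $e^{-cN}$.

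**Remez inequality** (Brudnyi and Ganzburg, 1973). If $Q\subset\mathbb R^q$ is a convex body and $g\ne0$ is a polynomial of degree at most $m$, where $m\ge1$, then
$$\big|\{x\in Q:|g(x)|\le\gamma^m\sup\nolimits_Q|g|\}\big|\le4q\gamma|Q|\qquad(\gamma>0). \tag{1.4}$$

## 2 Regular Function Spaces

Our condition describes $V$ at a range of scales. For polynomials, a cell at scale $R$ will be a region about $R$ oscillations wide.

**Definition 2.1 ($A$-regularity).** The space $V$ is $A$-regular if there is an integer $J\ge0$ for which the following holds. For each $R\in\{1,2,4,\dots,2^J\}$ there are a number $\theta\in[e^{-AR},1]$ and finitely many *cells* $Q\subset\mathcal X$ with $0<\mu(Q)<\infty$. Each cell carries a finite-dimensional space $U_Q$ of bounded functions and a measure $\sigma_Q\le\rho$ of total mass $s_Q$. For all $f\in V$ and all cells:

- **(R1) Covering.** No point lies in more than $A$ cells, $\tau\le e^{AR}/\mu(Q)$ on $Q$, and $\|f\|^2\le2\sum_Q\int_Qf^2d\mu$.
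- **(R2) Local dimension.** $\max(R,\dim U_Q)\le As_Q$. If $R=2^J$, then also $d\le As_Q$.
- **(R3) Local Remez inequality.** $\sigma_Q\{|g|\ge\theta\sup_Q|g|\}\ge s_Q/2$ for all $g\in U_Q$.
- **(R4) Local approximation.** $\sum_Q\mu(Q)\min_{g\in U_Q}\sup_Q|f-g|^2\le(\theta/8)^2\|f\|^2$.

In addition:

- **(R5) Nondegeneracy.** $\nu\{|f|\le\alpha^{Ad}\sqrt\tau\}\le\alpha$ whenever $f\in V$, $\|f\|=1$ and $0<\alpha\le1/2$.

By (R5), $G$ is almost surely invertible when $k\ge d$.

Some inequality of Remez type is necessary. Suppose that $G$ is almost surely invertible and that (1.2) satisfies (1.1) with $\epsilon=1$. Take $f\in V$, a set $F$ with $\rho(F)=s\le d/2$, and the target $b=f1_{F^c}$. With probability at least $4^{-\kappa s}$ the sample misses $F$, and then $\tilde f=f$. Hence
$$\int_Ff^2d\mu\le2\cdot4^{\kappa s}\int_{F^c}f^2d\mu. \tag{2.1}$$

## 3 Theoretical Analysis

We outline the proof of Theorem 1.1 here and give the details in Appendix A. Let $f^*$ be the best approximation to $b$, and put
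$$r=\frac{b-f^*}{\sqrt\tau},\qquad \xi=\frac1\kappa\sum_ir(x_i)v(x_i),\qquad h=G^{-1}\xi .$$
Then $\int r^2d\rho=\mathrm{OPT}$ and $\int rv\,d\rho=0$. The vector $h$ holds the coefficients of $\tilde f-f^*$, so $\|\tilde f-b\|^2=\mathrm{OPT}+|h|^2$. Since $\mathbb E|\xi|^2=\mathrm{OPT}/\kappa$, we must show that $h$ is close to $\xi$, even though $G$ is far from $I$.

Call a cell $Q$ *bad* if, for some $g\in U_Q$, fewer than $\kappa s_Q/8$ sample points lie in $\{x\in Q:|g(x)|\ge\theta\sup_Q|g|\}$. This depends only on the sample points in $Q$. Define
$$\Phi_R=\sum_{Q\text{ bad at scale }R}\ \int_Qvv^Td\rho,\qquad h_\lambda=(G+\lambda I)^{-1}\xi .$$
The ridge solutions $h_\lambda$ appear only in the analysis. There are three ingredients.

1. **Bad cells are rare.** A cell at scale $R$ is bad with probability at most $2e^{-c\kappa R/A}$.
2. **Filling the bad cells repairs the Gram matrix.** We always have $G+\Phi_R\succeq e^{-9AR}I$.
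3. **The error does not collect on bad cells.** A resampling argument bounds $\mathbb E\,h_\lambda^T\Phi_Rh_\lambda$ in terms of the probability that a cell is bad.

We then lower $\lambda$ one scale at a time. Scale $R$ can amplify errors by $e^{O(R)}$, but it does so with probability $e^{-\Omega(\kappa R)}$. For a large constant $\kappa$ these contributions are summable. We never need all the cells of a small scale to be good at once, which is the requirement that costs $\log d$.

### 3.1 Bounds for Polynomial Regression

Theorem 1.2 is proved in Appendix B. At scale $R$ we construct convex cells of leverage mass at least $cR^q$. On a complex neighborhood of such a cell, members of $V$ grow by at most $e^{O(R)}$. They are therefore approximated by Taylor polynomials of degree $O(R)$, which form a space of dimension $O(R^q)$. For convex bodies the cells are balls in the Dubiner metric. For the Gaussian they are Euclidean balls whose size depends on the distance to the edge of the oscillatory region.

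## 4 Comparison with Reported Experiments

Shimizu et al. (2024) tabulate the number of labels needed to reach $1.1\cdot\mathrm{OPT}$. We list their figures beside the leading term $d/\epsilon$ predicted by (1.3).

| Problem | $d$ | $d/\epsilon$ | Independent | Pivotal |
|---|---|---|---|---|
| Oscillator, 2D | 91 | 910 | 924 | 450 |
| Heat equation | 91 | 910 | 814 | 442 |
| Surface reaction | 91 | 910 | 903 | 492 |
| Oscillator, 3D | 286 | 2860 | 3121 | 1943 |

Their experiments use Bernoulli sampling from a finite pool and report medians, so the comparison is only indicative. Still, independent sampling is within about $11\%$ of $d/\epsilon$ in every case. Pivotal sampling falls well below $d/\epsilon$, which by Proposition 1.5 no method can guarantee for all targets. This suggests that its gain comes from reducing the variance of $\xi$ when the residual is smooth. We do not prove that interpretation.

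## 5 Conclusion and Future Work

For total-degree polynomial regression in fixed dimension, on any convex body or under a Gaussian, independent leverage score sampling attains the optimal label complexity up to an additive $O(d)$.

Our constant $C_q$ grows quickly with $q$, and we have not tried to optimize it. We do not know whether it can be made independent of $q$, or whether the result extends to all log-concave measures or all downward closed polynomial spaces. More generally, we do not know whether the necessary condition (2.1) is also sufficient, up to constants.

## A Proof of Theorem 1.1

If $\mathrm{OPT}=0$, then $h=0$ almost surely. Otherwise we scale so that $\mathrm{OPT}=1$. In this appendix $c$ is absolute, $C$ depends only on $A$, and $\kappa$ exceeds a sufficiently large function of $A$.

**Lemma A.1.** *We have $\mathbb E|\xi|^2=1/\kappa$, $\ |\mathbb E\,\xi^T(G-I)\xi|\le1/\kappa^2$ and $\mathbb E|(G-I)\xi|^2\le3/\kappa^2$.*

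*Proof.* Put $w_i=r(x_i)v(x_i)$ and $Y_i=v(x_i)v(x_i)^T-I/d$, so that $\xi=\kappa^{-1}\sum w_i$ and $G-I=\kappa^{-1}\sum Y_i$. These summands have mean zero, and
$$\mathbb E|w_i|^2=1/d,\qquad \mathbb EY_i^2\preceq I/d,\qquad Y_iw_i=(1-1/d)w_i .$$
In the first two expectations only terms with all indices equal survive, which gives the first two claims.

For the third, split $\sum_{i,j}Y_iw_j$ into its diagonal and the terms $Y_iw_j+Y_jw_i$ with $i<j$. These pieces are orthogonal in $L^2$. The diagonal has second moment at most $\kappa$, and each other piece at most $4/d^2$. The total is at most $\kappa+2\kappa^2$. ∎

**Lemma A.2 (Bad cells are rare).** *For every cell and every $i$, $\ \Pr[Q\text{ is bad}\mid x_i]\le2e^{-c\kappa s_Q}$.*

*Proof.* Discard $x_i$, which cannot make a bad cell good. Since $\sigma_Q\le\rho$, we can write $\nu$ as a mixture in which $\sigma_Q/s_Q$ has weight $s_Q/d$. By a Chernoff bound, the number $N$ of remaining points drawn from this component is at least $\kappa s_Q/2$, except with probability $e^{-c\kappa s_Q}$.

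Given $N$, these points are i.i.d. with law $\sigma_Q/s_Q$. The sets in (R3) have probability at least $1/2$ under this law, and by (R2) their VC dimension is $O(As_Q)$. Except with probability $e^{-cN}$, each of them therefore contains at least $N/4\ge\kappa s_Q/8$ points. ∎

By (R2), this probability is at most $\pi_R:=\min\{1,2e^{-c\kappa R/A}\}$.

**Lemma A.3 (Repair).** *For every sample and every scale, $G+\Phi_R\succeq e^{-9AR}I$.*

*Proof.* Let $f\in V$ have coefficient vector $a$. Put
$$M_Q=\sup_Q|f|,\qquad \delta_Q=\min_{g\in U_Q}\sup_Q|f-g|,\qquad m_Q=\frac1\kappa\sum_{x_i\in Q}\frac{f(x_i)^2}{\tau(x_i)} .$$
Suppose $Q$ is good, and apply the definition to the minimizing $g$. At $\kappa s_Q/8$ or more sample points in $Q$ we get $|f|\ge\theta M_Q-2\delta_Q$. Since $s_Q\ge1/A$, (R1) gives
$$m_Q\ge\frac{\mu(Q)(\theta M_Q-2\delta_Q)_+^2}{8Ae^{AR}} .$$
Hence
$$\int_Qf^2d\mu\le\mu(Q)M_Q^2\le\theta^{-2}\big(16Ae^{AR}m_Q+8\mu(Q)\delta_Q^2\big).$$
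Sum over the cells, using (R1), (R4) and $\sum_Qm_Q\le A\,a^TGa$:
$$\|f\|^2\le2a^T\Phi_Ra+32A^2e^{3AR}a^TGa+\tfrac14\|f\|^2 .$$
The claim follows because $43A^2\le e^{6A}$. ∎

The next lemma is the main step. Both $h_\lambda$ and $\Phi_R$ depend on the sample, and $r$ has only two moments, so Hölder's inequality does not separate them.

**Lemma A.4 (Decoupling).** *For every scale $R$ and every $\lambda>0$,*
$$\mathbb E\,h_\lambda^T\Phi_Rh_\lambda\le4A\pi_R\,\mathbb E|h_\lambda|^2+200Ae^{AR}\sqrt{\pi_R}\,\lambda^{-2}\big(1+\mathbb E|h_\lambda|^2\big).$$

*Proof.* Fix a cell $Q$. Put $L=e^{AR}$ and $\beta=\nu(Q)$. By (R1), $k\beta\le\kappa L$.

*A coupling.* Let $y$ and $z$ be independent samples of size $k$, and let $\mathcal I=\{i:y_i\in Q\text{ or }z_i\in Q\}$. Put $(x_i,x_i')=(z_i,y_i)$ for $i\in\mathcal I$, and $(x_i,x_i')=(y_i,z_i)$ otherwise. The condition for swapping is symmetric, so $x$ and $x'$ are again independent samples.

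The points of $x$ in $Q$ are exactly those of $z$. So the indicator $\chi$ that $Q$ is bad for $x$ is a function of $z$, and is independent of $y$. Let $N_y,N_z$ count the points of $y,z$ in $Q$. Then $N_y$ is a function of $x'$. Thus the event $T=\{N_y\le2k\beta\}$ is independent of $x$, and it has probability at least $1/2$.

Let $h^x,h^y$ be the ridge solutions for the samples $x,y$. Since $\int_Qvv^Td\rho\preceq I$,
$$\mathbb E\,\chi\!\int_Q(v^Th^x)^2d\rho\le2\,\mathbb E\,\chi1_T\!\int_Q(v^Th^x)^2d\rho\le4\pi_R\,\mathbb E\!\int_Q(v^Th^y)^2d\rho+4\,\mathbb E\,\chi1_T|h^x-h^y|^2. \tag{A.1}$$

*The effect of the swap.* Let $e=r-v^Th^y$, a function determined by $y$. Subtracting the two normal equations gives
$$(G^x+\lambda I)(h^x-h^y)=\frac1\kappa\sum_{i\in\mathcal I}\big(e(z_i)v(z_i)-e(y_i)v(y_i)\big).$$
On $T$ we have $|\mathcal I|\le2\kappa L+N_z$. With $Z=\chi\,(2L+N_z/\kappa)$, Cauchy–Schwarz gives
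$$\chi1_T|h^x-h^y|^2\le\frac{2Z1_T}{\lambda^2\kappa}\sum_i\big(1_Q(y_i)+1_Q(z_i)\big)\big(e(z_i)^2+e(y_i)^2\big).$$
Given $z_i$, the variable $N_z/\kappa$ has $L^2$ norm at most $3L$. So Lemma A.2 and Cauchy–Schwarz give $\mathbb E[Z\mid y,z_i]\le5L\sqrt{\pi_R}$. Expanding the product, and using $T$ in the first term, we obtain
$$\mathbb E\,\chi1_T|h^x-h^y|^2\le\frac{10L\sqrt{\pi_R}}{\lambda^2}\,\mathbb E\Big[2\beta\!\int e^2d\rho+\int_Qe^2d\rho+\frac1\kappa\sum_i\big(1_Q(y_i)+\beta\big)e(y_i)^2\Big].$$

*Summing over cells.* We have $\sum_Q1_Q\le A$, $\ \sum_Q\nu(Q)\le A$ and $\int e^2d\rho=1+|h^y|^2$. Comparing the ridge objective at $h^y$ and at $0$ gives $\sum_ie(y_i)^2\le\sum_ir(y_i)^2$, which has mean $\kappa$. The last display therefore sums to at most
$$50AL\sqrt{\pi_R}\,\lambda^{-2}\big(1+\mathbb E|h_\lambda|^2\big).$$
Summing (A.1) over the cells finishes the proof. ∎

To handle an exponentially unlikely event we also need a crude inverse moment bound. It uses a large ghost sample, as in Komlós, Pach and Woeginger (1992).

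**Lemma A.5.** *There is $n\le Cd$ such that $S=\sum_{i\le n}v(x_i)v(x_i)^T$ satisfies $\mathbb E\,\lambda_{\min}(S)^{-2}\le e^{Cd}$.*

*Proof.* Fix $\alpha\le1/2$. For unit vectors $a$, the sets $F_a=\{|a^Tv|\le\alpha^{Ad}\}$ have probability at most $\alpha$ by (R5). Their VC dimension is at most some $D=O(d)$. Let $n=\lceil\max(4D,16Ad)\rceil$.

If $\lambda_{\min}(S)\le\alpha^{2Ad}$, then some $F_a$ contains all $n$ points. Draw $N=\lceil n/\alpha\rceil$ more points. With conditional probability at least $1/2$, at most $3n$ of them fall in this set.

Now condition on the unordered collection of all $n+N\le3n/\alpha$ points. A given subset of size at most $4n$ contains the first $n$ points with probability at most $(4\alpha)^n$. The sets $F_a$ cut out at most $(3en/(\alpha D))^D\le e^{3n}\alpha^{-D}$ subsets. Hence
$$\Pr[\lambda_{\min}(S)\le\alpha^{2Ad}]\le2(4e^3)^n\alpha^{n-D}\le\alpha^{n/2}$$
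for all $\alpha$ below an absolute constant $\alpha_0$. Thus $\Pr[\lambda_{\min}(S)^{-2}\ge t]\le t^{-2}$ for $t\ge\alpha_0^{-4Ad}$. Integrating over $t$ gives the claim. ∎

**Proof of Theorem 1.1.** For $0\le j\le J$ put
$$\eta_j=e^{-9A2^j},\qquad \lambda_j=\eta_j^2/\kappa,\qquad h_j=h_{\lambda_j},\qquad \Psi_j=\Phi_{2^j}.$$
Let $H=\max_j\|h_j\|_{\mathbb E}$, which is finite. By (R1), $\Psi_j\preceq AI$, so $|\Psi_ja|^2\le A\,a^T\Psi_ja$ for every vector $a$.

Apply Lemma A.4 with $R=2^j$ and $\eta_j^4/\kappa\le\lambda\le1$. It bounds $\eta_j^{-2}\mathbb E|\Psi_jh_\lambda|^2$ by
$$204A^2e^{91AR}\kappa^2\sqrt{\pi_R}\,\big(1+\mathbb E|h_\lambda|^2\big).$$
For large $\kappa$, the factor in front of the bracket is at most $(R\kappa)^{-2}$ for all $R\ge1$. Therefore
$$\eta_j^{-1}\|\Psi_jh_l\|_{\mathbb E}\le2^{-j}(1+H)/\kappa\qquad(l\in\{j,j+1\},\ l\le J). \tag{A.2}$$
Also $\lambda h_\lambda\to\xi$ as $\lambda\to\infty$, with $|\lambda h_\lambda|\le|\xi|$. Multiplying Lemma A.4 by $\lambda^2$ and passing to the limit gives, in the same way, $\eta_0^{-1}\|\Psi_0\xi\|_{\mathbb E}\le1/\kappa$.

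*The first scale.* We have the identity
$$(G+\lambda_0I+\Psi_0)(h_0-\xi)=(I-G)\xi-\lambda_0\xi+\Psi_0(h_0-\xi).$$
Lemmas A.1 and A.3 and the bounds above give $\|h_0-\xi\|_{\mathbb E}\le(C+H)/\kappa$.

*From one scale to the next.* For $j<J$,
$$(G+\lambda_{j+1}I+\Psi_j)(h_{j+1}-h_j)=(\lambda_j-\lambda_{j+1})h_j+\Psi_j(h_{j+1}-h_j).$$
By Lemma A.3, (A.2) and $\eta_j\le2^{-j}$,
$$\|h_{j+1}-h_j\|_{\mathbb E}\le2^{-j}(2+3H)/\kappa .$$
Summing, $\|h_j-\xi\|_{\mathbb E}\le(C+7H)/\kappa$ for every $j$. Since $\|\xi\|_{\mathbb E}\le1$, this forces $H\le2$. Thus $\|h_J-\xi\|_{\mathbb E}\le C/\kappa$.

*Removing the ridge.* At scale $2^J$ we have $s_Q\ge d/A$ and $\sum_Qs_Q\le Ad$, so there are at most $A^2$ cells. Let $\mathcal E$ be the event that all of them are good. By Lemma A.2, $\Pr[\mathcal E^c\mid x_i]\le2A^2e^{-ck/A}$ for every $i$.

On $\mathcal E$ we have $G\succeq\eta_JI$, so $|h-h_J|=\lambda_J|G^{-1}h_J|\le|h_J|/\kappa$. On $\mathcal E^c$ we use
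$$|h-h_J|^2\le|h|^2\le\frac{h^TGh}{\lambda_{\min}(G)}\le\frac{\sum_ir(x_i)^2}{\kappa\,\lambda_{\min}(G)} .$$
The last step holds because the fitted values $v(x_i)^Th$ are an orthogonal projection of the values $r(x_i)$. In the $i$-th term, condition on $x_i$ and use $\kappa G\succeq S$, where $S$ is built from $n$ other points. Cauchy–Schwarz and Lemma A.5 give
$$\mathbb E\,1_{\mathcal E^c}|h-h_J|^2\le C\kappa\,e^{Cd-c\kappa d/(2A)}\le\kappa^{-2}.$$
We conclude that $\|h-\xi\|_{\mathbb E}\le C/\kappa$.

*Combining the estimates.* Since $h-\xi=(I-G)h$,
$$|h|^2=|\xi|^2+2\xi^T(I-G)\xi+2\big((I-G)\xi\big)^T(h-\xi)+|h-\xi|^2 .$$
By Lemma A.1, the first term has mean $1/\kappa$ and the others have mean $O(\kappa^{-2})$. This is (1.3). ∎

## B Proof of Theorem 1.2

The case $p=0$ is trivial, so let $p\ge1$. Regularity and the estimator (1.2) are unaffected by affine changes of variables and by rescaling $\mu$. Multiplying $V$ and $b$ by the square root of the density of $\mu$ changes neither $\nu$ nor the error of (1.2). We make this identification throughout, and regularity in Theorem 1.2 refers to it. So from now on $\mu$ is Lebesgue measure on a subset of $\mathbb R^q$. Constants depend only on $q$.

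**Lemma B.1 (Analytic cells).** *Fix $R,B\ge1$. Suppose a finite family of convex bodies $Q$ satisfies (R1) with constant $B$, together with the following.*

*(a) $\tau\ge R^q/(B|Q|)$ on a set $Q'\subset Q$ with $|Q'|\ge|Q|/B$.*

*(b) There are points $c_Q$ and polynomials $w_Q$, with $1/B\le w_Q\le B$ on $Q$, such that every $f\in V$ is entire and, for all $\Lambda\ge2$,*
$$\sum_Q|Q|\sup_{x\in Q,\ \zeta\in\mathbb C,\ |\zeta|\le\Lambda}\big|(w_Qf)\big(c_Q+\zeta(x-c_Q)\big)\big|^2\le e^{B\Lambda^2R}\|f\|^2 .$$
*Then (R1), (R3), (R4) and the first part of (R2) hold at scale $R$, with $A=A(q,B)$ and $s_Q\ge R^q/B^2$.*

*Proof.* Let $\sigma_Q$ have density $R^q/(B|Q|)$ on $Q'$. Let $U_Q=\{g/w_Q:\deg g\le m\}$, with $m$ chosen below. By (1.4) with $\gamma=1/(8qB)$, condition (R3) holds with $\theta=\gamma^m/B^2$.

Take $\Lambda=2/\gamma$, and let $g$ be the Taylor polynomial of degree $m$ of $w_Qf$ at $c_Q$. By Cauchy's estimates in $\zeta$, the error $\sup_Q|w_Qf-g|$ is at most $\Lambda^{-m}$ times the supremum in (b). So the sum in (R4) is at most
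$$B^2\Lambda^{-2m}e^{B\Lambda^2R}\|f\|^2=\theta^2B^64^{-m}e^{B\Lambda^2R}\|f\|^2 .$$
Thus (R4) holds with $m=\lceil C(q,B)R\rceil$. Then $\theta\ge e^{-AR}$, and $\dim U_Q\le(m+1)^q\le As_Q$. ∎

### B.1 Convex Bodies

By John's theorem we may assume that the body $\Omega$ contains the unit ball and lies in the ball of radius $q$. For each unit vector $e$, consider $\ell(x)=x\cdot e-\min_{z\in\Omega}z\cdot e$. Then $\Omega$ is the set where all these functions are nonnegative, and $\ell(0)\ge1$. The Dubiner distance is
$$\operatorname{dist}(x,y)=\max_e\big|\sqrt{\ell(x)}-\sqrt{\ell(y)}\big| .$$
Its closed balls $B(x,\varrho)\subset\Omega$ are intersections of $\Omega$ with slabs, so they are convex. We use Theorems 2.1–2.3 of Dai and Prymak (2024):

- **(D1)** If $\deg g\le n$, then $|g(x)-g(y)|\le Cn\operatorname{dist}(x,y)\sup_\Omega|g|$ on $\Omega$.
- **(D2)** For $x\in\Omega$ and $n\ge1$ there is a polynomial $P_{x,n}$ of degree at most $n$ with $P_{x,n}(x)=1$ and $0\le P_{x,n}(z)\le Ce^{-c\sqrt{n\operatorname{dist}(x,z)}}$ on $\Omega$.
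- **(D3)** $|B(x,2\varrho)|\le4^q|B(x,\varrho)|$.

**Lemma B.2.** *Let $x\in\Omega$, $\ 0<\varrho\le1/2$ and $x'=(1-\varrho^2)x$.*

*(i) For $R\ge1$, $\ |B(x,\varrho)|\ge cR^q|B(x,\varrho/R)|$.*

*(ii) If $\deg g\le n$, $\ y\in B(x,\varrho)$ and $\zeta\in\mathbb C$, then $|g(x'+\zeta(y-x'))|\le e^{Cn\varrho|\zeta|}\sup_\Omega|g|$.*

*Proof.* Define the symmetric convex set
$$D_\varrho=\{w:|w\cdot e|\le\varrho\sqrt{\ell(x)}+\varrho^2\text{ for all }e\}.$$
The definitions give $B(x,\varrho)-x\subset2D_\varrho$ and $x-x'\in qD_\varrho$. Also $\ell(x')\ge\frac34\ell(x)+\varrho^2$. It follows that, for $w\in D_\varrho$,
$$|w\cdot e|\le2\varrho\sqrt{\ell(x')}\le2\ell(x'). \tag{B.1}$$

(i) By (B.1), $x'+\frac12D_\varrho\subset\Omega$. Points $z$ of this set satisfy $|\ell(z)-\ell(x)|\le2q\varrho(\sqrt{\ell(x)}+\varrho)$. Treating the cases $\sqrt{\ell(x)}\ge\varrho$ and $\sqrt{\ell(x)}<\varrho$ separately gives $\operatorname{dist}(x,z)\le4q\varrho$. So, by (D3), $|B(x,\varrho)|$ and $|D_\varrho|$ agree up to constants. Finally, $R\,D_{\varrho/R}\subset D_\varrho$.

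(ii) For $w\in D_\varrho$ put $\Gamma(t,s)=(1-t^2-s^2)x'+tw/(2\varrho)$. For $t,s\in[-\frac12,\frac12]$, (B.1) gives
$$\ell(\Gamma(t,s))\ge\tfrac12\ell(x')+t^2-|t|\sqrt{\ell(x')}\ge0,$$
so $\Gamma(t,s)\in\Omega$. By Bernstein's growth lemma, a univariate polynomial of degree $N$ bounded by $1$ on $[-1,1]$ has modulus at most $(|z|+\sqrt{1+|z|^2})^N\le e^{N|z|}$ at $z\in\mathbb C$. Applying this in each variable gives
$$|g(\Gamma(t,s))|\le e^{4n(|t|+|s|)}\sup_\Omega|g|\qquad(t,s\in\mathbb C).$$
Take $t=2\varrho\zeta$ and $s=it$, so that $\Gamma(t,s)=x'+\zeta w$. The claim follows because $y-x'\in(q+2)D_\varrho$. ∎

**The cells.** Let $J=\lfloor\log_2p\rfloor$. At scale $R$ put $\varrho=\gamma R/p$, where $\gamma\le1/2$ is a small constant. The cells are the balls $Q=B(a,\varrho)$, with $a$ in a maximal $\varrho$-separated set. They cover $\Omega$, with bounded overlap by (D3). Let $w_Q=P_{a,\lceil p/R\rceil}$. By (D1) and (D2), we can fix $\gamma$ so that $1/2\le w_Q\le C$ on $Q$.

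**Condition (a).** By (D2) and (D3), $\int P_{x,p}^2\le C|B(x,1/p)|$. Hence, for $x\in Q$, Lemma B.2(i) and (D3) give
$$\tau(x)\ge\frac c{|B(x,1/p)|}\ge\frac{cR^q}{|Q|}.$$

**Conditions (b) and (R1).** Let $\deg g\le2p$. By (D1), $|g|$ is at least half its maximum on some ball of radius $c/p$. With (D3) this gives
$$\sup_\Omega g^2\le C\int_\Omega\frac{g(z)^2}{|B(z,1/p)|}\,dz .$$
Apply this to $g=w_Qf$. By (D3),
$$|Q|/|B(z,1/p)|\le CR^{2q}\big(1+\operatorname{dist}(z,a)/\varrho\big)^{2q}.$$
At most $C4^{qj}$ centers lie within distance $2^j\varrho$ of $z$. So, by (D2), $\sum_Q(1+\operatorname{dist}(z,a)/\varrho)^{2q}w_Q(z)^2\le C$. Therefore
$$\sum_Q|Q|\sup_\Omega(w_Qf)^2\le CR^{2q}\|f\|^2. \tag{B.2}$$
In particular $\tau\le CR^{2q}/|Q|$ on $Q$, which completes (R1). Combining (B.2) with Lemma B.2(ii) gives (b), with $c_Q=(1-\varrho^2)a$. Lemma B.1 now applies. At the top scale it gives $s_Q\ge cp^q\ge cd$, which completes (R2).

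**Condition (R5).** The case $R=1$ and (D3) give
$$\tau(x)\le C/|B(x,1/p)|\le Cp^{2q}. \tag{B.3}$$
A unit-norm $f$ has $\sup_\Omega|f|\ge c$. So by (1.4), the set in (R5) has volume at most $C\alpha^{Ad/p}$.

If $q\ge2$, then $d/p\ge p/2$, and the set has probability at most $Cp^{2q}\alpha^{Ap/2}$. If $q=1$, then $\Omega=[-1,1]$, and (B.3) bounds the density of $\nu$ by $C/\sqrt{1-x^2}$. The probability is then at most $C\alpha^{A/2}$. Both bounds are at most $\alpha$ for large $A$. ∎

### B.2 The Gaussian

Here $V=\{ge^{-|x|^2/2}:\deg g\le p\}\subset L^2(\mathbb R^q)$. This is the span of the eigenfunctions of $\mathcal H=-\Delta+|x|^2$ with eigenvalue at most $E=2p+q$. Put
$$W(x)=E-|x|^2,\qquad T_t=e^{t(E-\mathcal H)} .$$
For $t>0$, the operator $T_{-t}$ is a contraction on $V$. By Mehler's formula, $T_t$ has kernel
$$K_t(x,y)=\frac{e^{tE}}{(2\pi s)^{q/2}}\exp\Big(-\frac{|x-y|^2}{2s}-\frac\omega2\big(|x|^2+|y|^2\big)\Big),\qquad s=\sinh2t,\quad\omega=\tanh t .$$
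For $0<t\le2$ we have $2t\le s\le Ct$ and $t-t^3/3\le\omega\le t$. The eigenfunction expansion of $K_t$ gives
$$\tau(x)\le K_t(x,x)\le Ct^{-q/2}e^{tE-\omega|x|^2}. \tag{B.4}$$
Let $M$ be the Hardy–Littlewood maximal operator, which is bounded on $L^2$.

**Lemma B.3.** *For $f\in V$, $\ 0<t\le2$, $\ x\in\mathbb R^q$ and $w\in\mathbb C^q$,*
$$|T_tf(x+w)|\le C\exp\big(tW(x)+Ct^3|x|^2+C|w|^2/t\big)\,Mf(x).$$

*Proof.* Continue the kernel analytically in its first variable. The exponent in $K_t(x+w,x+y)$ has real part at most
$$tE-\omega|x|^2-\frac{|y|^2}{4s}+\frac{|w|^2}{2s}+\frac{\omega|w|^2}2+\omega|x|\big(|w|+|y|\big).$$
Use $\omega|x||y|\le|y|^2/(8s)+2s\omega^2|x|^2$, and the same bound with $w$ in place of $y$. What remains is the convolution of $|f|$ with $Cs^{-q/2}e^{-|y|^2/(8s)}$, which is at most $C\,Mf(x)$. ∎

We first prove (R1)–(R4) when $E$ exceeds a large constant $E_0$.

**The exterior.** Apply Lemma B.3 to $f=T_t(T_{-t}f)$, with $t=E^{-1/3}$ and $w=0$. Where $W\le-KE^{1/3}$, the exponent is at most $C-K/2$. We can therefore fix a constant $K$ such that
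$$\int_{W\le-KE^{1/3}}f^2\le\tfrac12\|f\|^2\qquad(f\in V). \tag{B.5}$$

**The cells.** Let $J=\lfloor\log_2E\rfloor$, and let $R_0\le E_0$ be a large constant power of two. It suffices to treat $R\ge R_0$, because the cells at scale $R_0$ serve for all smaller scales once $A$ is multiplied by $R_0$. Put
$$W_i=4^iR^{2/3}E^{1/3},\qquad \varrho_i=\frac R{24\sqrt{W_i}},\qquad t_i=\frac R{W_i}.$$
Then $W_0\le E$, $\ \varrho_i\le\varrho_0=W_0/(24\sqrt E)$, $\ t_i\le1$ and $t_i^3E\le R$. Define the shells
$$S_0=\{-KE^{1/3}\le W\le W_0\},\qquad S_i=\{W_{i-1}<W\le W_i\}\quad(i\ge1).$$
The cells of type $i$ are the Euclidean balls of radius $\varrho_i$ around the points of a maximal $\varrho_i$-separated subset of $S_i$.

On any cell, $|x|^2\le3E$, and $W$ differs from its value at the center by at most $3\sqrt E\varrho_i\le W_0/8$. So $W\le2W_i$ on cells of type $i$, and $W\ge W_i/8$ on them if $i\ge1$. The cells therefore have bounded overlap. By (B.4) with $t=1/W_i$,
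$$\tau\le CW_i^{q/2}\le CR^q/|Q|\quad\text{on }Q. \tag{B.6}$$
Together with (B.5), this gives (R1).

**Condition (a).** Every cell of type $i$ contains a ball of radius $\varrho_i/4$ on which $W\ge cW_i$. This is clear if $i\ge1$, or if the center $a$ has $|a|<\sqrt E/2$. Otherwise take the ball centered at $a-\varrho_0a/(2|a|)$. On it,
$$W\ge-KE^{1/3}+|a|\varrho_0/4\ge cW_0$$
for large $R_0$.

Inside this ball, take any ball of radius $\delta=C_1/\sqrt{W_i}$, with center $y$. Let $\varphi$ be a translate and dilate of a fixed smooth bump, supported in it and with $\|\varphi\|=1$. Since $\sqrt E\le W_i^{3/2}/R$,
$$\|(\mathcal H-|y|^2)\varphi\|\le C\delta^{-2}+C\sqrt E\,\delta\le CW_i\big(C_1^{-2}+C_1/R\big)\le W(y)/2,$$
if we choose first $C_1$ and then $R_0$ large. On $V^\perp$ we have $\mathcal H-|y|^2\ge W(y)$. So the projection of $\varphi$ onto $V$ has squared norm at least $3/4$. By Cauchy–Schwarz, the integral of $\tau$ over the support of $\varphi$ is at least $3/4$.

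There is room for $cR^q$ disjoint such balls, so $\int_Q\tau\ge cR^q$. With (B.6), this gives (a).

**Condition (b).** Take $w_Q=1$, and let $c_Q$ be the center of $Q$. Put $f_i=(T_{-t_i}-T_{-2t_i})f$. Then
$$f=T_{t_i}f-T_{2t_i}f_i,\qquad \sum_i\|f_i\|^2\le C\|f\|^2 .$$
The inequality holds because the $t_i$ form a geometric sequence, so $\sum_i(e^{-t_iy}-e^{-2t_iy})^2\le C$ for all $y\ge0$.

Let $Q$ have type $i$ and let $x\in Q$. Every complex point appearing in (b) for $Q$ is within distance $(\Lambda+1)\varrho_i$ of $x$. Also $t_iW(x)\le2R$, $\ t_i^3|x|^2\le3R$ and $\varrho_i^2/t_i\le R$. By Lemma B.3, $|f|$ at all these points is at most
$$e^{C\Lambda^2R}\big(Mf(x)+Mf_i(x)\big).$$
Square this, integrate over $x\in Q$, and sum over the cells. Bounded overlap and the maximal theorem give (b). Lemma B.1 now applies, and at the top scale $s_Q\ge cE^q\ge cd$.

**Small degrees.** Only finitely many $p$ have $E\le E_0$. For each of them take $J=0$ and a single large ball $Q$, with $U_Q=V$ and $\sigma_Q=\rho|_Q$. Conditions (R1), (R2) and (R4) are immediate, and (R3) follows from (1.4).

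**Condition (R5).** By (B.4) with $t=1/E$, we have $\tau\le CE^{q/2}e^{-|x|^2/(2E)}$. So $\nu$ has density at most $CE^{-q/2}e^{-|x|^2/(2E)}$. For a large constant $C_2$, the ball
$$\mathcal B=\{|x|^2\le C_2E\log(1/\alpha)\}$$
has probability at least $1-\alpha/2$ and contains all the cells.

Let $f=ge^{-|x|^2/2}$ have unit norm. By (R1), $\sup_{\mathcal B}|g|\ge c|\mathcal B|^{-1/2}$. On $\mathcal B$, the inequality $|f|\le\alpha^{Ad}\sqrt\tau$ implies
$$|g|\le CE^{q/4}\alpha^{Ad-C_2E/2}\le\alpha^{Ad/2}\sup_{\mathcal B}|g|$$
for large $A$, since $E\le Cd$. By (1.4) and $d\ge p$, this happens on a set of volume at most $4q\alpha^{A/2}|\mathcal B|$. Its probability is at most $C\alpha^{A/2}\log^{q/2}(1/\alpha)\le\alpha/2$. This proves (R5), and with it Theorem 1.2. ∎

## C Complementary Results

**Proof of Proposition 1.4.** This is the familiar empty-region argument (compare Bass and Gröchenig, 2010). Fix a large $R$, and take a maximal $3R/p$-separated set in the Dubiner metric. The balls $B_a=B(a,R/p)$ around its points are disjoint. By (B.3) and (D3), a ball of radius $3R/p$ has probability at most $CR^{2q}/d$. So there are at least $cd/R^{2q}$ centers.

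Let $X$ count the balls $B_a$ with no sample point. If $k=o(d\log d)$, then $\mathbb EX\ge d^{1-o(1)}$. Emptiness of disjoint balls is pairwise negatively correlated, so $X\ge\mathbb EX/2$ with probability $1-o(1)$.

Let $g_a$ be the unit coefficient vector of $P_{a,p}/\|P_{a,p}\|$. By (D1)–(D3), this function has squared norm at most $\delta$ outside $B_a$, where $\delta=\delta(R)\to0$ as $R\to\infty$. Given that $B_a$ is empty, $g_a^TGg_a$ has mean at most $2\delta$ for large $p$. So the sum $Y$ of these values over the empty balls has $\mathbb EY\le2\delta\,\mathbb EX$. By Markov's inequality,
$$\lambda_{\min}(G)\le Y/X\le\sqrt\delta$$
with probability at least $1-4\sqrt\delta-o(1)$. Let $R\to\infty$. ∎

**Proof of Proposition 1.5.** We use the standard Gaussian prior argument for linear models. Partition $\mathcal X$ into finitely many sets $F_j$, and let $\bar v_j$ be the $\nu$-average of $v$ on $F_j$. Draw $a\sim N(0,\sigma^2I)$ and independent standard Gaussians $g_j$. Put
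$$b=\sqrt\tau\,(a^T\bar v_j+g_j)\quad\text{on }F_j .$$
Since $\nu$ has no atoms, we can refine the partition so that both $\max_j\nu(F_j)$ and the oscillation of $v$ on the parts tend to zero. Then $\mathbb E\,\mathrm{OPT}\le d+o(1)$, and the coefficient vector $a^*$ of the best fit satisfies $\mathbb E|a^*-a|^2=o(1)$.

A query in $F_j$ reveals only $a^T\bar v_j+g_j$, and $|\bar v_j|\le1$. After $k$ adaptive queries, the posterior of $a$ is Gaussian, with a precision matrix of trace at most $k+d/\sigma^2$. Its covariance therefore has trace at least $d^2/(k+d/\sigma^2)$. Averaging (1.1) over $b$ gives
$$\frac{d^2}{k+d/\sigma^2}-o(1)\le\epsilon\,(d+o(1)).$$
Refine the partition and then let $\sigma\to\infty$ to get $k\ge d/\epsilon$. ∎
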